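# When Is a New Threshold Enough? Labels and Retrainings for Out-of-Distribution Detection under Repeated Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector can respond to a shift by moving its threshold, which is cheap, or by retraining its scoring function, which is not. We determine how many human labels and retrainings repeated shifts require, for every nontrivial class of scores on a countable input space. Deployment consists of $K$ periods with known boundaries, each starting with a labeled batch. The in-distribution and OOD laws of the periods are arbitrary but fixed in advance. With high probability, the false positive rate must be at most $\alpha$ in every period. The expected average true positive rate must be within $\varepsilon$ of that of the best single score in the class, rethresholded in each period.

Both costs are determined by one combinatorial sequence $d_1\ge d_2\ge\cdots$ that starts at the VC dimension. Let $L$ be the number of its terms that exceed one. Suppose that $\alpha$ and $\varepsilon$ are small and the failure probability is at most $\varepsilon$. Up to one logarithmic factor, $d_K/(\alpha\varepsilon^2)$ labeled examples per period and $\min\{K,\sqrt{KL},L/\varepsilon\}$ expected retrainings are each necessary, and they are jointly sufficient. For exactly observed, finitely supported environments that one score in the class separates, the optimal expected number of retrainings is $\Theta(L)$. If such environments can react to the deployed score, the worst case over classes rises to exactly $2^{L+1}-2$. Our results are information-theoretic.

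## 1 Introduction

A deployed model should pass unfamiliar inputs to a human expert. An OOD detector decides when to do so by comparing a score with a threshold. Its false positive rate (FPR) is the fraction of OOD inputs that it accepts, and safety requires this to be small. Its true positive rate (TPR) is the fraction of in-distribution (ID) inputs that it accepts, and this measures the expert time saved.

Vishwakarma et al. (2024) use human feedback to adapt the threshold of a fixed score. Yamada et al. (2026) call that method FSAT and introduce ASAT, which also retrains the score. They analyze FPR control under stationarity. For shifting distributions they suggest restarting after each change. They leave both the theory of that case and the choice of retraining frequency to future work. Two questions result.

**1) What does a shift cost in labels?** Restarting pays for learning a score after every shift, whereas recalibrating pays for one parameter. If a single score suits all environments, one hopes to pay for it only once. However, each environment may depend on a part of that score that no earlier one revealed.

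**2) How often must the score change?** A new score must be trained, validated and redeployed. We want to know when threshold updates can absorb almost all shifts.

> **Goal:** For a given class of scores, find the fewest labels and retrainings that give FPR control and near-optimal TPR while both distributions shift.

**Our Contribution.** We work on a countable input space, with known period boundaries.

1. We define the *shift dimensions* $d_K$ and the *ranking dimension* $L$ of a score class. For shifts fixed in advance, they characterize both costs up to a logarithmic factor (Theorem 1). No relation between the environments and the class is assumed.
2. We give one method, LSAT (*lazy scoring, adaptive threshold*), that attains both bounds. Each lower bound holds even when the other resource is unlimited.
3. For separable, finitely supported, exactly observed environments, we remove the logarithm from the retraining bound. We also find the exact count when shifts react to the deployed score. It can be exponentially larger (Theorem 2).

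| Method | Competes with | Labels per period | Retrainings |
|---|---|---|---|
| Recalibrate only | its initial score | $1/(\alpha\varepsilon^2)$ | $0$ |
| Restart after each shift | the whole class | $d_1/(\alpha\varepsilon^2)$ | $K$ |
| LSAT, and the lower bound | the whole class | $d_K/(\alpha\varepsilon^2)$ | $\min\{K,\sqrt{KL},L/\varepsilon\}$ |

*Table 1: Costs in the setting of Theorem 1, up to logarithmic factors.*

## 2 Preliminaries

### 2.1 Problem Setting

**Environments.** Let $\mathcal X$ be countable and let $\mathcal G\subseteq\mathbb R^{\mathcal X}$ be a nonempty class of scores. Period $t\in\{1,\dots,K\}$ has an OOD law $\mathcal D_0^t$ and an ID law $\mathcal D_1^t$. These are arbitrary, unknown, and fixed before deployment. At the start of the period the system receives $n$ independent examples from each law.

**Detectors.** The system then deploys a score $g_t:\mathcal X\to\mathbb R$, a threshold $\lambda_t\in[-\infty,\infty)$ and a probability $\rho_t$. An input with $g_t(x)>\lambda_t$ is accepted with probability $\rho_t$. All other inputs go to the expert. Thus
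$$\mathrm{FPR}_t=\rho_t\,\mathcal D_0^t(g_t>\lambda_t),\qquad \mathrm{TPR}_t=\rho_t\,\mathcal D_1^t(g_t>\lambda_t).$$
The system may randomize, and $g_t$ need not lie in $\mathcal G$. It chooses $g_0$ before deployment. The number of retrainings is $U=|\{t:g_t\ne g_{t-1}\}|$.

**Objective.** Put $\varphi(a,b)=b\alpha/\max\{a,\alpha\}$. The best TPR available to a score $g$ in period $t$, subject to FPR at most $\alpha$, is
$$R_t(g)=\sup_\lambda\ \varphi\big(\mathcal D_0^t(g>\lambda),\,\mathcal D_1^t(g>\lambda)\big).$$
Fix a failure probability $\delta$. A system is **$\varepsilon$-optimal** if, on every sequence of environments,
$$\Pr(\mathrm{FPR}_t\le\alpha\text{ for all }t)\ge1-\delta,\qquad \mathbb E\,\frac1K\sum_t\mathrm{TPR}_t\ \ge\ \sup_{g\in\mathcal G}\frac1K\sum_tR_t(g)-\varepsilon.$$

### 2.2 Shift Dimensions

For $V\subseteq\mathcal G$, a tuple $B=(x_1,\dots,x_b)$ and $y\in\{0,1\}^b$, define
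$$V[B,y]=\{g\in V:\text{ some }\lambda\text{ satisfies }\mathbf 1\{g(x_i)>\lambda\}=y_i\text{ for all }i\}.$$
We also write $V[S]$ for $S=(B,y)$, and $V[u>v]=\{g\in V:g(u)>g(v)\}$.

A class $V$ *shatters* the empty schedule if it is nonempty. It shatters the schedule $(b_1,\dots,b_k)$ if there is a tuple $B$ of $b_1$ points such that every $V[B,y]$ shatters $(b_2,\dots,b_k)$. So each batch may depend on the earlier labels, and the batches share a score but have separate thresholds.

**Definition.** The *shift dimension* $d_K$ is the supremum of those $b$ for which $\mathcal G$ shatters the schedule $(b,\dots,b)$ of length $K$. The *ranking dimension* $L(V)$ is the supremum of the lengths of schedules $(2,\dots,2)$ that $V$ shatters, with $L(\emptyset)=-1$. We write $L=L(\mathcal G)$.

Here $d_1$ is the VC dimension of the sets $\{g>\lambda\}$. We have $d_1\ge d_2\ge\dots\ge1$, and $L$ counts the terms that exceed one. Constant labelings leave $V$ unchanged, so for $k\ge0$,
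$$L(V)\ge k+1\iff L(V[u>v])\ge k\text{ and }L(V[v>u])\ge k\text{ for some }u,v.\tag{1}$$

## 3 Methodology

### 3.1 LSAT Workflow

Let $n=3m$ with $m$ even, and put $\varepsilon_0=\varepsilon/10$. LSAT splits each labeled batch into three equal parts.

- The first part gives a *pool* $B_t$ of $m$ independent points from $P_t=(\mathcal D_0^t+\mathcal D_1^t)/2$, by choosing the type of each point with a fair coin. The pool generates candidate scores.
- The second part selects among the candidates.
- The third part calibrates the threshold.

A *plan* $e=(e_1,\dots,e_K)$ makes one of finitely many choices in each period. Its first $t$ choices and the first $t$ pools determine a score $g_t^e$. A prior $q$ gives the law of $e_t$ from the earlier choices and the first $t$ pools. Each prior comes with a number $\Lambda$. Lemma 3 shows that every $g^\star\in\mathcal G$ is imitated by a plan of prior mass at least $e^{-\Lambda}$.

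### 3.2 Learning Scoring Functions

**Sorted Scores.** Let $0\le L(V)<\infty$. By (1), we can orient each pair of distinct points as $u\prec v$ in such a way that $L(V[u>v])<L(V)$. This relation may have cycles, so it need not come from a score.

Insert the points of $\mathcal X$ one at a time into a binary search tree, sending $x$ left at node $z$ if $x\prec z$ and right otherwise. Let $g_V$ be an injective score that increases from left to right. It exists because every countable linear order embeds in $\mathbb Q$. If $g_V(u)<g_V(v)$ and $z$ is the lowest common ancestor of $u$ and $v$, we call $V[u>z]$ and $V[z>v]$ the *children* of $V$ at $(u,v)$.

**Prior I, used when $L<K/2$.** A plan holds a class $V$, initially $\mathcal G$. In each period it repeats the following step at most $L$ times.

- With probability $1-L/K$, it stops.
- Otherwise it picks two pool positions and one bit uniformly. If the two points satisfy $g_V(u)<g_V(v)$ and the child indicated by the bit is nonempty, that child replaces $V$.

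Its score for the period is the final $g_V$. We set $g_0=g_{\mathcal G}$ and $\Lambda=1+L\ln(2e^2m^2K)$.

**Prior II, used when $L\ge K/2$.** Define
$$\Phi_0(V)=\mathbf 1\{V\ne\emptyset\},\qquad \Phi_{k+1}(V)=\max_{B\in\mathcal X^m}\ \sum_{y\in\{0,1\}^m}\Phi_k(V[B,y]).$$
A plan again holds a class $V$, initially $\mathcal G$. In period $t$, put $k=K-t$. A labeled tuple $S$ of at most $m$ points with $V[S]\neq\emptyset$ has *level*
$$j(S)=\left\lfloor\log_2\frac{\Phi_{k+1}(V)}{\Phi_k(V[S])}\right\rfloor.$$
Let $\mathcal A_j$ be the one-inclusion predictor for the labeled sets of level at most $j$ (Fact 2 in the appendix).

The plan picks a labeling $y$ of $B_t$ with probability proportional to $\Phi_k(V[B_t,y])$, and a uniform integer $i\in(m/2,m]$. Write $S_i$ for the first $i$ entries of $(B_t,y)$. The plan's score is the binary function
$$f_i=\mathcal A_{j(S_{i-1})}(S_{i-1},\cdot).$$
It then replaces $V$ by $V[B_t,y]$. We set $\Lambda=4Kd_K\ln(em)$, and $g_0$ is arbitrary.

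**Model Selection.** Let $\widehat R_t$ be $R_t$ computed on the second part of the batch, and let $Z_t(e)=\sum_{s\le t}\widehat R_s(g_s^e)$. Define two laws on $e_{1:t}$ and their divergence:
$$r_t\propto q\exp(\eta_tZ_{t-1}),\qquad p_t\propto q\exp(\eta_tZ_t),\qquad\kappa_t=\mathrm{KL}(p_t\|r_t).$$
The rate starts at $\eta_1=\Lambda/(\varepsilon_0K)$ and is constant within an *epoch*. Once the $\kappa_t$ of an epoch sum to at least $2\Lambda$, the next period starts a new epoch at half the rate.

### 3.3 Learning Thresholds

Let $\hat a(\lambda)$ and $\hat b(\lambda)$ be the fractions of OOD and ID examples in the third part that satisfy $g_t>\lambda$. With $h=\sqrt{\ln(40(m+1)K/\delta)/m}$, choose
$$\lambda_t\in\arg\max_\lambda\varphi(\hat a(\lambda),\hat b(\lambda)),\qquad\rho_t=\frac{\alpha}{\max\{\alpha,(\sqrt{\hat a(\lambda_t)}+h)^2\}}.\tag{2}$$

**Algorithm 1 (LSAT).** In each period $t$:

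1. Split the batch and form the pool.
2. If an epoch starts, draw a plan from $r_t$. Otherwise extend the current plan using $q$. In both cases its law is $r_t$.
3. Move to a plan with law $p_t$ by a maximal coupling. The plan changes with probability $\mathrm{TV}(r_t,p_t)$.
4. Deploy its score, calibrated by (2).

## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *In the setting of Section 2.1, let $\mathcal G$ contain a non-constant score, and let $0<\alpha\le1/4$ and $0<\delta\le\varepsilon\le1/50$. Put*
$$U^\star=\min\{K,\ \sqrt{KL},\ L/\varepsilon\},\qquad\ell=\ln\frac{Kd_K}{\alpha\delta}.$$

*a) If $d_K<\infty$, LSAT is $\varepsilon$-optimal for some $n\le C\ell\,d_K/(\alpha\varepsilon^2)$, and then $\mathbb EU\le C\ell\,U^\star$ on every sequence.*

*b) Every $\varepsilon$-optimal system has $n\ge c\,d_K/(\alpha\varepsilon^2)$, and has $\mathbb EU\ge c\,U^\star$ on some sequence.*

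The second theorem isolates retraining from estimation. In the *separable model*, each environment has finite support and is revealed exactly. Some $g^\star\in\mathcal G$ separates every environment, meaning that it ranks all its ID points strictly above all its OOD points. The system must deploy a separating score in each period. The number of periods is finite but unbounded.

Define the *cycle dimension* $\Gamma$ by replacing the pair in (1) with a cycle. Thus $\Gamma(\emptyset)=-1$, and $\Gamma(V)\ge0$ for nonempty $V$. Further, $\Gamma(V)\ge k+1$ exactly when there are distinct $x_1,\dots,x_s$, with $s\ge2$, such that $\Gamma(V[x_i>x_{i+1}])\ge k$ for all $i$ modulo $s$.

**Theorem 2.** *In the separable model:*

*a) If the environments are fixed in advance, the minimax expected number of retrainings lies between $L/2$ and $3L$.*

*b) If each environment may be chosen after seeing the current score, the minimax number is exactly $\Gamma(\mathcal G)$.*

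*c) We have $L\le\Gamma(\mathcal G)\le2^{L+1}-2$. For every finite $L$, each bound is attained by some class.*

**Interpretation.** The height of the sequence $(d_K)$ gives the label cost, and the length of its part above one gives the retraining cost. Up to the logarithm, restarting is label-optimal exactly when $d_K$ is comparable to $d_1$. Once $K>L$, learning the score costs no more labels, up to the logarithm, than calibrating a known one. For fixed $\alpha,\varepsilon,\delta$, a class with finite $d_1$ needs either $O(\log K)$ or $\Omega(K)$ retrainings, according to whether $L$ is finite.

**Discussion.** The term $\sqrt{KL}$ shows that, beyond a point, more accuracy requires more labels but almost no further retraining. The exponential gap in Theorem 2 comes from transitivity. By (1), a predictor of pairwise comparisons can be kept to $L$ mistakes. A score must also avoid cycles, and a reactive environment can exploit this.

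**Proof Sketch.** A misranked pair need not reduce the ranking dimension. The search tree converts it into two comparisons, each of which would reduce the dimension, and at least one of which is true. Guessing which one costs a single bit, so Prior I contains a good plan with a short description. When $L$ is large, a counting lemma bounds $\ln\Phi_K(\mathcal G)$ by about $Kd_K$. Prior II charges each period's error to the drop in this potential.

The selection step sees the current batch before it acts. Each movement of its weights therefore earns a surplus $\kappa_t/\eta_t$. Half of the surplus pays for overfitting. The other half pays for lowering the rate, which limits later retraining. Full proofs are in the appendix.

## 5 Examples

We report no experiments, and instead compute the dimensions of several classes.

**Finite Classes.** The classes $V[u>v]$ and $V[v>u]$ are disjoint, so $L\le\log_2|\mathcal G|$. This covers a bank of pretrained scores, and networks stored in a fixed number of bits. Splitting batches into pairs gives $K\lfloor d_K/2\rfloor\le L$. For all binary scores on $p$ points, $d_1=p$ but $d_K\le1+2p/K$. Restarting then wastes a factor of about $\min\{K,p\}$ in labels, up to the logarithm.

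**Linear Scores.** Let $\mathcal X=\mathbb Q^p$ with $p\ge2$, and let $g_w(x)=w\cdot x$. Given a nonempty open set of weights, choose a rational $w_0\neq0$ in it and $p$ affinely independent rational points of $w_0^\perp$. Small perturbations of $w_0$ realize every labeling of these points strictly. Each labeling therefore leaves a nonempty open set of weights, and the construction repeats. Hence $p\le d_K\le p+1$ for all $K$, and $L=\infty$. At unbounded precision, restarting is optimal in both resources up to the logarithm.

**Three ReLU Units.** On $\{0,\dots,M-1\}$, consider the $M$ scores
$$g_i(x)=(x-i)\bmod M=\mathrm{ReLU}(x)-i+M\,\mathrm{ReLU}(i-x)-M\,\mathrm{ReLU}(i-x-1).$$
In the separable model, shifts fixed in advance cost at most $3\log_2M$ expected retrainings. Reactive shifts force $M-1$, whatever scores the system deploys. This is shown in the proof of Theorem 2c.

## 6 Related Works

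**FPR Control.** The one-period problem is Neyman–Pearson classification (Scott and Nowak, 2005; Rigollet and Tong, 2011). Vishwakarma et al. (2024) and Yamada et al. (2026) study its stationary streaming form with human feedback. Liang et al. (2026) study conformal calibration under drift, with coverage error as the criterion.

**Learning Across Tasks.** A shared score with separate thresholds is a shared representation in the sense of Baxter (2000). Aliakbarpour et al. (2024) study this structure when tasks are given together or drawn independently. For sequential tasks, Balcan et al. (2015) treat specific representation classes, and Alquier et al. (2017) give upper bounds by exponential weights. Theorem 1 gives nearly matching bounds for each score class, and also counts changes of representation.

**Combinatorial Dimensions.** By (1), $L$ is the dimension of Littlestone (1988) applied to the partial class of strict comparisons (Alon et al., 2021). Trees of shattered batches, without separate thresholds, define the op-rank of Guingona and Hill (2015). Chase and Freitag (2022) prove a Sauer-type lemma for op-rank, and our Lemma 2 is of the same kind.

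Using pivots to turn comparisons into a ranking follows Ailon and Mohri (2008). For scores without ties, an exponential upper bound like that of Theorem 2c also follows from the equivalence-query bounds of Chase and Freitag (2020). We allow ties and find the exact extremal value. Randomization also helps in proper online learning (Chase and Mehalel, 2026), where predictions must lie in the class itself.

**Limited Switching.** Prior I and the retraining lower bound adapt the expert construction and block argument of Ben-David et al. (2009). Lazy coupling and switching budgets appear in Geulen et al. (2010) and Altschuler and Talwar (2018), and the term $L/\varepsilon$ parallels their rates for finitely many experts. Blum and Burch (2000) study weights updated with lookahead. Our rate schedule is related to AdaHedge (de Rooij et al., 2014).

## 7 Conclusion

Under repeated shifts that are fixed in advance and have known boundaries, one sequence of dimensions determines the label and retraining costs of safe OOD detection, up to a logarithmic factor. The two costs can be minimized together. When shifts react to the detector, the retraining cost can be exponentially larger even for separable data.

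## 8 Limitations and Future Work

**Feedback Model.** We assume known boundaries and correct labels. We count ID and OOD examples directly, so the work of finding rare OOD inputs in a stream is additional.

**Computation.** LSAT evaluates combinatorial dimensions and may deploy scores outside $\mathcal G$. We do not claim an efficient implementation.

**Logarithms.** We have not determined how much of the factor $\ell$ is necessary.

## Appendix: Proofs

**Proof Outline.** Lemmas 1–3 construct a good plan. Lemmas 4–5 show that LSAT competes with it while rarely switching. The two theorems follow. Besides standard probability inequalities, we use two published facts.

**Fact 1** (Pajor, 1985). A family $Y\subseteq\{0,1\}^m$ shatters at least $|Y|$ subsets of $\{1,\dots,m\}$.

**Fact 2** (Haussler et al., 1994; in this form, Alon et al., 2021). Let $\mathcal H$ be a family of finite binary-labeled sets, closed under subsets, in which no $j+1$ points carry all $2^{j+1}$ labelings. There is a predictor with the following property. Take a labeled tuple of length $i$ whose underlying set is in $\mathcal H$, and order it uniformly at random. Given the first $i-1$ entries, the predictor mislabels the last point with probability at most $j/i$.

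### A.1 A Good Plan

**Lemma 1.** *If $g_V(u)<g_V(v)$, both children of $V$ at $(u,v)$ have ranking dimension below $L(V)$, and their union contains $V[u>v]$.*

*Proof.* The common ancestor $z$ satisfies $u=z$ or $u\prec z$, and $z=v$ or $z\prec v$. Equality gives an empty child, and $\prec$ gives a smaller dimension by definition. If $g(u)>g(v)$, then $g(u)>g(z)$ or $g(z)>g(v)$. ∎

**Lemma 2.** $\ln\Phi_K(\mathcal G)\le3Kd_K\ln(em)$.

*Proof.* Shattering is monotone in $V$. Hence deleting an entry of a shattered schedule leaves it shattered. Splitting an entry $b+b'$ into consecutive entries $b,b'$ also does, because
$$V[B,y][B',y']\supseteq V[(B,B'),(y,y')].$$

Let $d=d_K$, and suppose $\mathcal G$ shatters $(b_1,\dots,b_K)$. Splitting into entries $d+1$ and deleting the remainders gives $\sum_t\lfloor b_t/(d+1)\rfloor\le K-1$. Therefore
$$\textstyle\sum_tb_t\le(K-1)(d+1)+Kd\le3Kd.\tag{3}$$

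We claim that $\Phi_k(V)$ is at most the number of tuples $(I_1,\dots,I_k)$ of subsets of $\{1,\dots,m\}$ for which $V$ shatters $(|I_1|,\dots,|I_k|)$. This holds for $k=0$.

For the inductive step, fix $B$. For $I=(I_2,\dots,I_k)$, let $Y_I$ be the set of $y$ for which $V[B,y]$ shatters $(|I_2|,\dots,|I_k|)$. By induction,
$$\textstyle\sum_y\Phi_{k-1}(V[B,y])\le\sum_I|Y_I|.$$
By Fact 1, $Y_I$ shatters at least $|Y_I|$ sets $I_1$. For each of them, the subtuple of $B$ indexed by $I_1$ witnesses that $V$ shatters $(|I_1|,\dots,|I_k|)$. This proves the claim.

With (3), we obtain $\Phi_K(\mathcal G)\le\sum_{i\le3Kd}\binom{Km}{i}\le(em)^{3Kd}$. ∎

**Lemma 3.** *Fix $g^\star\in\mathcal G$ and sets $A_t=\{g^\star>\lambda_t^\star\}$. There is a plan $e^\star$, depending on the data only through the pools, with $q(e^\star)\ge e^{-\Lambda}$ and*
$$\frac1K\sum_t\mathbb E\,\mathrm{err}_t\le\frac{Cd_K\ln m}{m},\qquad\text{where }\mathrm{err}_t=\inf_\lambda P_t\big(\{g_t^{e^\star}>\lambda\}\,\triangle\,A_t\big).$$

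*Proof for Prior I.* While the pool contains $u\in A_t$ and $v\notin A_t$ with $g_V(u)<g_V(v)$, let $e^\star$ move to a child containing $g^\star$. By Lemma 1 this is possible, and the numbers $j_t$ of moves satisfy $\sum_tj_t\le L$. If $L=0$ then $q(e^\star)=1$. Otherwise,
$$q(e^\star)\ge(1-L/K)^K(2m^2K)^{-L}\ge e^{-2L}(2m^2K)^{-L}\ge e^{-\Lambda}.$$

After the moves, let $\lambda$ be the largest score of a pool point outside $A_t$, or $-\infty$ if there is none. Since $g_V$ is injective, $\{g_V>\lambda\}$ agrees with $A_t$ on the pool.

Condition on the earlier pools and apply the compression argument of Littlestone and Warmuth (1986). There are at most $(2m^2)^{j+1}$ descriptions of $j$ moves and a threshold, and each uses at most $2j+1$ pool points. Put $x_j=2(j+1)\ln(4m^3)/m$.

If $2j+1>m/2$, then $x_j>1$. Otherwise a fixed description has error above $x_j$, and yet agrees with $A_t$ on the unused points, with probability at most $e^{-mx_j/2}$. The sum over all descriptions is at most $\sum_{j\ge0}(2m)^{-j-1}\le1/m$. Hence
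$$\mathbb E\,\mathrm{err}_t\le\mathbb Ex_{j_t}+1/m.$$
Average over $t$, using $L\le K$ and $d_K\ge1$.

*Proof for Prior II.* Let $e^\star$ label each pool by $A_t$ and choose the index $i$ for which $f_i$ has the least error. Its classes $V_t$ all contain $g^\star$. In period $t$, its labeling has prior probability at least $\Phi_{K-t}(V_t)/\Phi_{K-t+1}(V_{t-1})$. These ratios telescope, so Lemma 2 gives
$$q(e^\star)\ge m^{-K}/\Phi_K(\mathcal G)\ge e^{-\Lambda}.$$

Condition on the earlier pools, and write $V=V_{t-1}$ and $k=K-t$. The level of a labeled tuple depends only on its underlying set, and cannot fall when points are added.

Every tuple $B$ of at most $m$ points satisfies $\sum_y\Phi_k(V[B,y])\le\Phi_{k+1}(V)$. For nonempty $B$ this follows by padding with repeated points. For empty $B$ it follows by using a constant labeling. So levels are nonnegative, and $B$ has fewer than $2^{j+1}$ labelings of level at most $j$. Thus Fact 2 applies to $\mathcal A_j$.

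Write $j_i=j(S_i)$. If $f_i$ mislabels the $i$th pool point, then either $j_i>j_{i-1}$ or $\mathcal A_{j_i}(S_{i-1},\cdot)$ mislabels it. The entries of $S_i$ are exchangeable and $j_i$ is symmetric in them. Therefore
$$\mathbb E\,P_t(f_i\ne\mathbf 1_{A_t})\le\mathbb E(j_i-j_{i-1})+\mathbb Ej_i/i.$$
The sum over $m/2<i\le m$ is at most $2\,\mathbb Ej_m$, so $\mathbb E\,\mathrm{err}_t\le4\,\mathbb Ej_m/m$. By telescoping, the values $j_m$ of the $K$ periods sum to at most $\log_2\Phi_K(\mathcal G)$. Lemma 2 finishes the proof. ∎

### A.2 Selection and Calibration

Fix a score $g$ and $m$ independent examples of each type. Let $H$ be the supremum, over both types and all $\lambda$, of $|\sqrt{\hat a}-\sqrt a|$, where $a$ and $\hat a$ are the true and empirical probabilities of $\{g>\lambda\}$.

**Lemma 4.** *For all $x,s>0$,*
$$\Pr(H>x)\le4(m+1)e^{-mx^2},\qquad\ln\mathbb Ee^{s|\widehat R_t(g)-R_t(g)|}\le\frac{8s^2}{\alpha m}+\ln(4m+5).$$

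*Proof.* By the quantile transform, it suffices to treat uniform variables on $[0,1]$ and the sets $[0,a)$.

Suppose such a set has empirical mass $k/m$ and $\sqrt a<\sqrt{k/m}-x$. Then the fixed set $[0,(\sqrt{k/m}-x)^2)$ has empirical mass at least $k/m$. By Chernoff's bound and the inequality $\mathrm{kl}(p\|p')\ge(\sqrt p-\sqrt{p'})^2$, this has probability at most $e^{-mx^2}$. Deviations in the other direction are handled with $(\sqrt{k/m}+x)^2$. A union bound over $k$, both directions and both types gives the first claim.

The function $\varphi(a,b)$ is $(2/\sqrt\alpha)$-Lipschitz in each of $\sqrt a$ and $\sqrt b$, for $a\ge0$ and $b\in[0,1]$. Hence
$$s|\widehat R_t(g)-R_t(g)|\le\frac{4sH}{\sqrt\alpha}\le\frac{8s^2}{\alpha m}+\frac{mH^2}{2}.$$
Integrating the tail bound gives $\mathbb Ee^{mH^2/2}\le1+4(m+1)$. ∎

**Lemma 5.** *Put $s=(2\Lambda/K+\ln(4m+5))/\varepsilon_0$ and suppose $m\ge8s/(\alpha\varepsilon_0)$. Then*
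$$\sum_t\mathbb ER_t(g_t)\ge\sum_t\mathbb ER_t(g_t^{e^\star})-5\varepsilon_0K.$$
*Under Prior I, with $J=2+\max\{0,\log_2(\sqrt{\Lambda/K}/\varepsilon_0)\}$,*
$$\mathbb EU\le L+2J+\min\{\Lambda/(4\varepsilon_0),\ \sqrt{KJ\Lambda}\}.$$

*Proof.* The environments do not depend on the coins used to sample plans. So, conditionally on all data and pools, the plan deployed in period $t$ has law $p_t$.

Let $F_t(\eta)=\eta^{-1}\ln\mathbb E_q\exp(\eta Z_t)$, which is nondecreasing in $\eta$. The definitions give
$$\mathbb E_{p_t}\widehat R_t=F_t(\eta_t)-F_{t-1}(\eta_t)+\kappa_t/\eta_t.$$
Since the rates never increase, the differences of $F$ sum to at least $F_K(\eta_K)\ge Z_K(e^\star)-\Lambda/\eta_K$.

Halving a rate $\eta$ increases $\Lambda/\eta$ by $\Lambda/\eta$. This is at most the sum of $\kappa_t/(2\eta)$ over the epoch just completed. Using $\Lambda/\eta_1=\varepsilon_0K$ and $\eta_t\le\eta_1$, we get
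$$\sum_t\mathbb E_{p_t}\widehat R_t\ge Z_K(e^\star)-\varepsilon_0K+\sum_t\frac{\kappa_t}{2\eta_1}.\tag{4}$$

Let $\xi_t(e)=|\widehat R_t(g_t^e)-R_t(g_t^e)|$. The Donsker–Varadhan inequality gives
$$s\,\mathbb E_{p_t}\xi_t\le\kappa_t+\ln\mathbb E_{r_t}e^{s\xi_t}.$$
The law $r_t$ and the candidate scores are independent of the selection data of period $t$. By Jensen's inequality, Lemma 4 and $s\ge2\eta_1$,
$$\mathbb E\,\mathbb E_{p_t}\xi_t\le\mathbb E\kappa_t/(2\eta_1)+2\varepsilon_0.$$
The plan $e^\star$ is independent of the selection data, so Lemma 4 also gives $\mathbb E\xi_t(e^\star)\le2\varepsilon_0$. Substituting both bounds into (4) proves the first claim.

For the second claim, note that $\kappa_t\le\eta_t^2/8$. Indeed, $\kappa_t=\int_0^{\eta_t}\eta\,v(\eta)\,d\eta$, where $v(\eta)\le1/4$ is the variance of $\widehat R_t\in[0,1]$ under $r_t$ tilted at rate $\eta$. An epoch can therefore be completed only if its rate is at least $4\sqrt{\Lambda/K}$. So there are at most $J$ epochs.

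The score can change at the start of an epoch, during extension by $q$, or during the coupling. Extension changes it with probability at most $L/K$. By Pinsker's inequality,
$$\mathbb EU\le J+L+\mathbb E\sum_t\min\{1,\sqrt{\kappa_t/2}\}.$$
The sum is at most $K\eta_1/4=\Lambda/(4\varepsilon_0)$. Also, after removing the last period of each epoch, the remaining $\kappa_t$ total at most $2J\Lambda$. By Cauchy–Schwarz, the sum is then at most $J+\sqrt{KJ\Lambda}$. ∎

**Proof of Theorem 1a.** Let $m$ be the least even integer above $C_0\ell d_K/(\alpha\varepsilon^2)$. Then $\ln m=O(\ell+\ln C_0)$, and both priors have $\Lambda/K=O(d_K(\ell+\ln C_0))$. For a large absolute constant $C_0$, three conditions hold:

- the hypothesis of Lemma 5;
- $8h/\sqrt\alpha\le\varepsilon_0$;
- the error bound in Lemma 3 is at most $\alpha\varepsilon_0/2$.

*Safety.* The score $g_t$ is independent of the calibration data. By Lemma 4, those data have $H\le h$ with probability at least $1-\delta/(10K)$. On this event, (2) gives $\mathrm{FPR}_t\le\alpha$. A union bound covers all periods.

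*TPR.* On the same event, the Lipschitz property of $\varphi$ gives
$$\mathrm{TPR}_t\ge\varphi(\hat a(\lambda_t),\hat b(\lambda_t))-4h/\sqrt\alpha\ge R_t(g_t)-8h/\sqrt\alpha.$$
Hence $\mathbb E\,\mathrm{TPR}_t\ge\mathbb ER_t(g_t)-2\varepsilon_0$. Since $\varphi$ is also $(1/\alpha)$-Lipschitz in each argument,
$$R_t(g_t^{e^\star})\ge\varphi(\mathcal D_0^t(A_t),\mathcal D_1^t(A_t))-2\,\mathrm{err}_t/\alpha.$$
By Lemmas 3 and 5, the expected average TPR is at least the average of $\varphi(\mathcal D_0^t(A_t),\mathcal D_1^t(A_t))$ minus $8\varepsilon_0$. Take the supremum over $g^\star$ and the thresholds $\lambda_t^\star$.

*Retrainings.* If $L\ge K/2$, then $U\le K\le2U^\star$. If $L=0$, the score never changes. Otherwise $\Lambda=O(L\ell)$, $J=O(\ell)$ and $U^\star=\min\{\sqrt{KL},L/\varepsilon\}\ge L\ge1$. Lemma 5 then gives $\mathbb EU=O(\ell U^\star)$. ∎

### A.3 Proof of Theorem 1b

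Call an execution *safe* if all its FPRs are at most $\alpha$. We may draw the whole sequence of environments at random before deployment, because the guarantees hold for each outcome.

**Labels when $d_K\ge3$.** Let $3\le b\le d_K$ be finite and put $k=\lfloor(b-1)/2\rfloor\ge b/4$. In period $t$, take the batch of $b$ points that the shattered schedule assigns to the earlier labelings. Its points are distinct. Form $k$ pairs from it and set aside another point $o$.

In each pair, a fresh fair coin declares one point good and the other bad. Continue the schedule with the labeling that is $1$ exactly on the good points.

Put $\Delta=\min\{1,\sqrt{k/(2\alpha n)}\}$. Let $\mathcal D_1^t$ be uniform on the $2k$ paired points. Let $\mathcal D_0^t$ give mass $\alpha/k$ to each good point, mass $\alpha(1+\Delta)/k$ to each bad point, and the rest to $o$. Some $g^\star\in\mathcal G$ realizes all $K$ labelings, so $R_t(g^\star)\ge1/2$ for every $t$.

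Let $z$ be the average rejection probability of the good points, and let $y$ be the average acceptance probability of the bad points. Then $1/2-\mathrm{TPR}_t=(z-y)/2$. Safety implies $z\ge(1+\Delta)y$, and hence $z-y\ge\Delta(z+y)/3$. In every execution, therefore,
$$1/2-\mathrm{TPR}_t\ge\Delta(z+y)/6-\mathbf 1\{\text{unsafe}\}.$$

Flipping one coin of period $t$ changes the law of the data seen so far by KL divergence $(n\alpha/k)\Delta\ln(1+\Delta)\le1/2$. The total variation distance is thus at most $1/2$. So within each pair, the expected acceptance probability of the good point exceeds that of the bad point by at most $1/2$. This gives $\mathbb E(z+y)\ge1/2$.

It follows that $\varepsilon\ge\Delta/12-\delta$, so $\Delta\le24\varepsilon<1$. Hence $n\ge cb/(\alpha\varepsilon^2)$.

**Labels when $d_K\le2$.** Choose $g\in\mathcal G$ and points with $g(u)>g(o)$. Put $\Delta=\min\{1/2,(8\alpha n)^{-1/2}\}$. In every period, let the ID law be the point mass at $u$. Let the OOD law give mass $2\alpha$ to $u$ and the rest to $o$. Then $R_t(g)=1/2$, and safety implies $\mathrm{TPR}_t\le1/2$.

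Change the OOD mass of $u$ to $2\alpha(1+\Delta)$ in period $t$ alone. The KL divergence from the original data law is at most $4n\alpha\Delta^2\le1/2$, so the total variation distance is at most $1/2$. In the changed sequence, safety forces
$$\mathrm{TPR}_t\le\frac1{2(1+\Delta)}\le\frac12-\frac\Delta3.$$
In the original sequence, this inequality therefore has probability at least $1/2-\delta\ge1/4$. Again $\varepsilon\ge\Delta/12-\delta$. So $\Delta\le24\varepsilon<1/2$ and $n\ge c/(\alpha\varepsilon^2)$.

**Retrainings.** Assume $L\ge1$. Put
$$L'=\min\{L,K\},\qquad M=\left\lfloor\min\{K/L',(32\varepsilon)^{-2}\}\right\rfloor,\qquad w=\lfloor K/(L'M)\rfloor.$$
Then $M\ge1$ and $wL'M\ge K/2$. Form $L'$ blocks, each of $M$ runs, each of $w$ consecutive periods. In the leftover periods take $\mathcal D_0^t=\mathcal D_1^t$. There $R_t\equiv\alpha$, and safety implies $\mathrm{TPR}_t\le\alpha$.

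Each block uses a pair $(u,v)$ given by (1) for the current class, initially $\mathcal G$. For each run, a fair coin makes one of the two points the whole ID law and the other the whole OOD law. After the block, restrict the class to the majority orientation, breaking ties arbitrarily.

Some $g^\star$ survives all blocks. It has $R_t(g^\star)=1$ in the runs that it orders correctly, and $R_t(g^\star)\ge\alpha$ always. By Khintchine's inequality, it orders at least $L'(M/2+\sqrt{M/8})$ runs correctly in expectation.

The score held just before a run orders that run correctly with probability at most $1/2$. If it does not, and no retraining occurs during the run, then $\mathrm{TPR}_t\le\mathrm{FPR}_t$ throughout the run. Consequently
$$\varepsilon K\ge(1-\alpha)\,w\big(L'\sqrt{M/8}-\mathbb EU\big)-\delta K.$$
Using $\delta\le\varepsilon$, $\alpha\le1/4$, $K\le2wL'M$ and $\varepsilon\sqrt M\le1/32$, we obtain
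$$\mathbb EU\ge L'\sqrt{M/8}-\tfrac{16}3\varepsilon L'M\ge L'\sqrt M/6\ge c\,U^\star.$$
Some fixed sequence attains this average. ∎

### A.4 Proof of Theorem 2

**a)** For the lower bound, follow pairs given by (1) and orient each by a fair coin, using point masses as above. Each of the $L$ periods forces a retraining with probability at least $1/2$. If $L=\infty$, this works for any number of periods.

For the upper bound, keep a list of classes, initially $(\mathcal G)$. Suppose some listed $V$ has a score $g_V$ that fails to separate the current environment. Then there are an ID point $u$ and an OOD point $v$ with $g_V(u)<g_V(v)$. Replace $V$ by its nonempty children at $(u,v)$. Repeat, by a fixed rule, until all listed scores separate the environment. By Lemma 1, the process terminates and some listed class always contains $g^\star$.

Give each entry $V$ the weight $6^{L(V)}$, and let $W\ge1$ be the total weight. The system holds each entry with probability proportional to its weight. Replacing $V$ lowers $W$ to some $W'\le W-\frac23 6^{L(V)}$. The probability of every other entry rises, so the system needs to move only if it holds $V$. This happens with probability
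$$\frac{6^{L(V)}}W\le\frac32\cdot\frac{W-W'}W\le\frac32\ln\frac W{W'}.$$
Summing gives $\mathbb EU\le\frac32L\ln6\le3L$.

**b)** Suppose $\Gamma(V)\ge k+1$, and take a witnessing cycle. Any score $g$ has $g(x_i)\le g(x_{i+1})$ for some $i$. Present $x_i$ as ID and $x_{i+1}$ as OOD. This forces a retraining and leaves a class of cycle dimension at least $k$. By induction, $\Gamma(\mathcal G)$ retrainings can be forced, or arbitrarily many if it is infinite.

Conversely, let $V$ be nonempty with $\Gamma(V)<\infty$. Draw an arc $u\to v$ whenever $\Gamma(V[u>v])=\Gamma(V)$. A directed cycle would witness dimension $\Gamma(V)+1$, so there is none. Extend the arcs to a linear order, and hold an injective score that places the tail of each arc above its head.

If this score ranks an ID point $u$ below an OOD point $v$, then $u\to v$ is not an arc. Replacing $V$ by $V[u>v]$ therefore keeps $g^\star$ and lowers $\Gamma$. Repeat until the environment is separated. Starting from $\mathcal G$, there are at most $\Gamma(\mathcal G)$ replacements in total.

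**c)** Pairs are cycles, so $L\le\Gamma(\mathcal G)$. For the upper bound, run the list of part a), and hold any one entry until it is replaced. This deterministic system also works against reactive environments. The entries ever listed form a binary tree of depth at most $L$, so there are at most $2^{L+1}-1$ of them. The list never empties, so at most $2^{L+1}-2$ are replaced. Part b) now gives $\Gamma(\mathcal G)\le2^{L+1}-2$.

For $L=0$ the two bounds coincide, and a single score attains them. Let $k\ge1$.

For equality in the lower bound, start with the identity score on $\{1,\dots,2k\}$ and allow the values within any of the pairs $\{2i-1,2i\}$ to be swapped. This class has $L\ge k$. A system that swaps a pair whenever it is misranked retrains at most $k$ times. Hence $\Gamma=L=k$.

For equality in the upper bound, take the scores $g_i(x)=(x-i)\bmod M$ with $M=2^{k+1}-1$. Their number gives $L\le k$. The comparisons $g(x+1)>g(x)$, with $x$ taken modulo $M$, form a cycle, and each excludes exactly one score. By induction, $\Gamma(V)\ge|V|-1$ for every subclass $V$. Thus $\Gamma(\mathcal G)\ge M-1=2^{k+1}-2$. The upper bound then forces $L=k$ and equality. ∎
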